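# 2-Lattice Polyhedra: Quadratic Chvátal Rank and Exponential Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Llewellyn and Vande Vate asked whether the matching polytope of a representable matroid is always the first Chvátal closure of some 2-lattice polyhedron, and conjectured that the linear 2-lattice polyhedron has this property. We show that the answer is no, by nearly the largest margin possible for a 0/1 problem. There are instances with $n$ lines in the cycle matroid of a series-parallel graph for which every 2-lattice relaxation has Chvátal rank $\Omega(n^2)$, split rank $\Omega(n)$ and Lasserre rank $\Omega(n)$. For one weight vector with entries at most 4, every proof of optimality must use $2^{\Omega(n)}$ inequalities of the relaxation. The first bound is best possible up to a logarithmic factor, and the others up to the implied constants. Throughout, a relaxation has one variable per line and no additional variables. The quadratic bound holds for every such relaxation with integer coefficients of absolute value at most $2^{n/512}$. For coefficients of absolute value at most $\Delta$, there are instances for which the other three bounds hold with $n/\log\Delta$ in place of $n$.

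## 1 Introduction

Matroid matching is a common generalization of graphic matching and matroid intersection. For represented matroids, Lovász [19] solved the cardinality problem in polynomial time, and Iwata and Kobayashi [13] solved the weighted problem. Both special cases also have a simple polyhedral theory. The natural relaxation of matroid intersection is integral, and Edmonds [9] showed that one round of rounding turns the fractional matching polytope of a graph into its matching polytope. In the terminology of Chvátal [4], these relaxations have rank at most 1.

Vande Vate [24] introduced 2-lattice polyhedra as relaxations of matroid matching. They share many features of fractional matching polytopes. Their extreme points are half-integral, and the standard ones admit efficient algorithms [3, 11, 20]. Vande Vate found that one natural 2-lattice relaxation can have rank greater than 1 for a representable matroid. An instance has many 2-lattice relaxations, however, and Chang, Llewellyn and Vande Vate [2] asked whether one of them always has rank 1. This question was the first motivation they gave for studying these polyhedra. They conjectured that the *linear* 2-lattice polyhedron, which has an inequality for every subspace of the ambient vector space, would serve.

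Later work has dealt with particular relaxations. Kaparis, Letchford and Mourtos [15] showed that the matching polytope of a laminar matroid is affinely equivalent to a perfect $b$-matching polytope, so that Edmonds' theory applies. Lee, Sviridenko and Vondrák [18] proved linear lower bounds on the integrality gap and the Sherali–Adams rank of relaxations defined on the ground set of the matroid. The linear 2-lattice polyhedron is much stronger than these: Hirai [12] showed that its optimum is within a factor $3/2$ of the maximum weight of a matching.

In this paper we prove lower bounds for all 2-lattice relaxations at once. In fact, we allow a relaxation to contain every valid inequality with small coefficients. Our instances lie in cycle matroids of series-parallel graphs, and so are representable over every field.

Our first result is that there are instances with $n$ lines for which every relaxation with integer coefficients of absolute value at most $2^{n/512}$ has Chvátal rank $\Omega(n^2)$. Eisenbrand and Schulz [10] proved that every polytope in $[0,1]^n$ has rank $O(n^2\log n)$. Thus a problem conjectured to have rank 1 is within a logarithmic factor of the worst 0/1 problem. Rothvoß and Sanità [22] gave the first polytopes of quadratic rank, by adding a fractional point to a random knapsack polytope. We use their method of following a point along a ray through successive closures, and our instances too are chosen at random. We are not aware of an earlier superlinear bound for one of the classical polynomially solvable problems.

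Large rank does not exclude short cutting plane proofs, or quick convergence under stronger cuts. Our second result excludes both. For each bound $\Delta\geq2$ on the coefficients there are weighted instances for which every proof of optimality must use $2^{\Omega(n/\log\Delta)}$ inequalities of the relaxation, whatever cutting and branching rules it employs. The same instances require $\Omega(n/\log\Delta)$ rounds of split cuts and as many levels of the Lasserre hierarchy. By contrast, linearly many inequalities with 0/1 coefficients suffice for any objective in graphic matching or matroid intersection. Bounding the size of a proof by the number of inequalities it needs is an established idea; see [5, 8] and the hiding sets of [14]. The difficulty here is that all valid inequalities with small coefficients are available.

Both results come from one construction, which simulates a sparse system of linear equations by a matching problem. An inequality that is nearly tight on a certain face of the matching polytope must have coefficients that nearly solve the system.

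The bounds concern relaxations with one variable per line, and we make no claim about formulations with additional variables. Series-parallel matroids are gammoids, so additional variables reduce our instances to graphic matching [23].

Section 2 gives the definitions. Section 3 contains preliminaries and a simple counterexample to the conjecture on linear 2-lattice polyhedra. We prove the simulation theorem in Section 4, the quadratic bound in Section 5 and the remaining bounds in Section 6.

## 2 2-Lattice Relaxations

An *instance* consists of a matroid and a partition $L$ of its ground set into independent pairs, called *lines*. We write $n=|L|$. A *matching* is a set of lines whose union is independent. We identify each line with its unit vector in $\mathbb R^L$ and each set of lines with its incidence vector. The *matching polytope* $Q$ is the convex hull of the matchings. An instance is *series-parallel* if its matroid is the cycle matroid of a graph with no $K_4$ minor.

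Let $\Gamma$ be a lattice whose chains have bounded length. Let $\beta:\Gamma\to\mathbb Z_+$ be submodular and, for each line $\ell$, let $\alpha_\ell:\Gamma\to\{0,1,2\}$ be non-decreasing and supermodular. The corresponding *2-lattice polyhedron* is

$$\Big\{x\in\mathbb R_+^L:\ \sum_{\ell\in L}\alpha_\ell(S)\,x(\ell)\le\beta(S)\ \text{ for each } S\in\Gamma\Big\}. \tag{2.1}$$

It is a *2-lattice relaxation* if it contains $Q$. When the matroid is represented by vectors, we may regard each line as a 2-dimensional subspace. The *linear* 2-lattice polyhedron is then obtained by taking $\Gamma$ to be the lattice of all subspaces, $\beta(S)=\dim S$ and $\alpha_\ell(S)=\dim(S\cap\ell)$.

We work with a larger class of relaxations. A *$\Delta$-inequality* is an inequality $cx\le\delta$, valid for $Q$, in which $c$ is an integer vector with entries of absolute value at most $\Delta$. A *$\Delta$-relaxation* is a polyhedron given by any collection of $\Delta$-inequalities. Every 2-lattice relaxation is a 2-relaxation.

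### 2.1 Cutting Planes

We measure the distance from a relaxation $P$ to $Q$ in four ways.

The *Chvátal closure* of $P$ is the set of points that satisfy $cx\le\lfloor\delta\rfloor$ whenever $c$ is an integer vector and $cx\le\delta$ is valid for $P$. The *Chvátal rank* of $P$ is the number of times this operation must be applied to reach $Q$, and is infinite if $Q$ is never reached.

The *split closure* [6] of $P$ is the intersection, over all $\pi\in\mathbb Z^L$ and $\pi_0\in\mathbb Z$, of the sets

$$\operatorname{conv}\{x\in P:\ \pi x\le\pi_0\ \text{ or }\ \pi x\ge\pi_0+1\}.$$

It is contained in the Chvátal closure. The *split rank* is defined in the same way as the Chvátal rank.

*Level $t$ of the Lasserre hierarchy* [16] is defined using linear functionals $\Lambda$ on the polynomials of degree at most $2t+2$, taken modulo the relations $x(\ell)^2=x(\ell)$. We require that $\Lambda(1)=1$, that $\Lambda(f^2)\ge0$ when $\deg f\le t+1$, and that

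$$\Lambda\big(f^2(\delta-cx)\big)\ge0 \tag{2.2}$$

when $\deg f\le t$ and $cx\le\delta$ is a defining inequality of $P$. The level consists of the resulting vectors $(\Lambda(x(\ell)):\ell\in L)$. The *Lasserre rank* is the least $t$ for which level $t$ equals $Q$. This hierarchy refines those of Sherali–Adams and Lovász–Schrijver [17].

Finally, let $w$ be a weight vector and let $\nu$ be the maximum weight of a matching. A *certificate* for $w$ is a set of inequalities, valid for $Q$, all of whose 0/1 solutions satisfy $wx\le\nu$. The inequalities of $P$ that are used in a cutting plane or branch-and-cut proof of $wx\le\nu$ form a certificate.

Suppose that $P\subseteq[0,1]^L$ and that its integer points are the matchings. Then its Chvátal rank is $O(n^2\log n)$ [10], its split rank and Lasserre rank are at most $n$ [1, 16], and every weight vector has a certificate made of at most $2^n$ of its inequalities. We quote these upper bounds only for comparison.

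## 3 Preliminaries

The following lemma allows us to pad an instance with further lines.

**Lemma 3.1** *Let $L_0\subseteq L$, and let $P_0$ be obtained from a $\Delta$-relaxation $P$ by setting the variables outside $L_0$ to zero. Then $P_0$ is a $\Delta$-relaxation for the instance restricted to $L_0$, and none of its three ranks exceeds the corresponding rank of $P$. A certificate for a weight vector supported on $L_0$ restricts to a certificate for the smaller instance.*

**Proof.** The smaller matching polytope is the face of $Q$ on which the omitted variables vanish. Each Chvátal cut or split for $P$ restricts to one for $P_0$, so the iterated closures of $P_0$ lie in those of $P$. A functional $\Lambda$ for $P_0$ extends to one for $P$ by substituting zero for the omitted variables. Since subsets of matchings are matchings, a weight vector supported on $L_0$ has the same optimum in both instances. □

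For a pair $U=\{\ell,\ell'\}$ of lines and a 0/1 vector $x$, let $x[U]=x(\ell)x(\ell')$. We say that $U$ is *full* if $x[U]=1$. We describe instances by constraints of three types, where the lines within any one constraint are distinct.

(a) At most one of two or three given lines is chosen.

(b) $x[U]+x[V]+x(\ell)\le1$.

(c) The *necklace* constraint on pairs $R_i^+,R_i^-$, for $i=1,\dots,k$ with $k\ge2$: there is no $i$ for which both pairs are full, and there is some $i$ for which neither is full.

**Lemma 3.2** *Suppose that each line occurs in at most two constraints. Then the 0/1 solutions of the constraints are the matchings of a series-parallel instance. If there is no necklace constraint, each component of the graph has at most five edges.*

**Proof.** We make one component for each constraint, with one edge for each line in it. For (a), take parallel edges. For (b), join two nodes by the paths $U$ and $V$, each of length two, and by the edge $\ell$. For (c), take a cycle of length $k$ and replace its $i$th edge by the paths $R_i^+$ and $R_i^-$. In each case a set of edges is a forest exactly when it satisfies the constraint. Add isolated edges so that each line has exactly two edges. These lie in different components, and so are independent. □

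We call the part of a necklace with index $i$ its $i$th *bead*. The necklace constraint implies

$$\sum_{i=1}^k\big(x[R_i^+]+x[R_i^-]\big)\le k-1. \tag{3.1}$$

A *triangle* is a set of three lines $v_0,v_1,v_2$, and its three pairs are its *ports*. Each of the lines lies in two ports, so each port may be used in one constraint. To *close* a port is to impose constraint (a) on its two lines. Every 0/1 vector satisfies the familiar inequality (see [21])

$$x(v_0)+x(v_1)+x(v_2)-\sum_{U}x[U]\le1, \tag{3.2}$$

where the sum is over the three ports.

These ingredients already refute the conjecture on linear 2-lattice polyhedra, with twelve lines and the cardinality objective. The rank argument is the standard one for a cube with its corners removed [5, 7].

**Proposition 3.3** *For each $k\ge2$ there is a series-parallel instance with $6k$ lines whose linear 2-lattice polyhedron $P$ has split rank, and hence Chvátal rank, at least $k$. Each certificate for the cardinality objective made of inequalities of $P$ has at least $2^k$ members.*

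**Proof.** Take $2k$ triangles. Place the port $\{v_0,v_1\}$ of each in a necklace and close all other ports. By (3.1) and (3.2), a matching has at most $3k-1$ lines. In each bead, choose $\{v_0,v_1\}$ from one triangle and $\{v_2\}$ from the other. The resulting $2^k$ vectors have cardinality $3k$ and are the vertices of an affine cube.

We claim that the midpoint $x$ of each edge of this cube lies in $P$. Such a point has value $1/2$ on the six lines of one bead, and its lines of value 1 form a matching. Let $K$ be the span of this matching. Contracting the matching identifies the two ends of the bead. So, modulo $K$, each of its triangles consists of the three coordinate planes of a 3-dimensional space, and the two spaces are independent.

A subspace of dimension $j$ in a 3-dimensional space meets the three coordinate planes in total dimension at most $2j$. Hence, for any subspace $S$, the six fractional lines contribute at most $\dim((S+K)/K)$ to the left side of (2.1). The other lines contribute at most $\dim(S\cap K)$. These bounds sum to $\dim S$, which proves the claim.

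It follows that the midpoint of any two vertices of the cube lies in $P$. Each inequality of $P$ therefore cuts off at most one vertex, while a certificate must cut off all of them.

Now let $x$ be the center of a face of dimension $j\ge2$, and let $\pi$ be an integer vector. If $\pi x$ is not an integer, then $\pi$ is odd on some edge direction of that face. In that case $x$ is the midpoint of the centers of two faces of dimension $j-1$, and $\pi$ is an integer at both. By induction on $j$, the point $x$ survives $j-1$ split closures. The center of the cube is not in $Q$, so the split rank is at least $k$. □

The inequality missing in this example has unit coefficients, and another relaxation could simply include it. To defeat all relaxations we need to control the coefficients of facets.

## 4 A Simulation Theorem

An *additive system* is a set of equations in unknowns $z_v$, each of the form

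$$z_u=z_v\quad(u\neq v)\qquad\text{or}\qquad z_u+z_v=z_s,$$

where $u=v$ is allowed in the second form. We require that each unknown have at most three occurrences, and that a distinguished unknown $z_r$, the *root*, have at most two. The *defect* of an assignment of values to the unknowns is the sum, over the equations, of the absolute difference between the two sides.

Suppose the system has a solution $z$ with positive entries. We construct lines, constraints, a weight vector $w$ and a set of lines $x^0$.

For each unknown $z_v$, take a triangle $v_0,v_1,v_2$ of lines of weight $z_v$, and put $v_0$ in $x^0$. Let $R=\{r_0,r_1\}$. Assign to each occurrence of an unknown a separate port of its triangle, never using $R$. Close all unassigned ports other than $R$.

For each equation $z_u=z_v$, with ports $U$ and $V$, take a new line $\ell$ of weight $z_u$, put it in $x^0$, and impose

$$x[U]+x[V]+x(\ell)\le1. \tag{4.1}$$

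For each equation $z_u+z_v=z_s$, with ports $U,V,S$ respectively, take new lines $\ell_1,\dots,\ell_7$. Give $\ell_4$ and $\ell_6$ weight $z_v$, and give the others weight $z_s$. Put $\ell_1,\ell_5,\ell_6,\ell_7$ in $x^0$. Writing $x_i$ for $x(\ell_i)$, impose

$$\begin{aligned}
x[U]+x_1x_2+x_5&\le1,\\
x[V]+x_4x_5+x_6&\le1,\\
x[S]+x_1x_3+x_7&\le1,\\
x_2+x_3+x_4&\le1.
\end{aligned} \tag{4.2}$$

We call a 0/1 vector *feasible* if it satisfies all these constraints. They have types (a) and (b). Each line occurs in at most two of them, and $r_0$ and $r_1$ occur in only one, so the port $R$ remains available. A system with $N$ unknowns has at most $3N$ occurrences and so produces at most $10N$ lines.

For $c\in\mathbb R^L$, let $\operatorname{def}(c)$ be the defect of the assignment that gives each unknown $z_v$ the value $c(v_1)$. For the rest of the paper, $\eta=1/456$.

Theorem 4.1 provides a random optimal solution that loses a fixed fraction of $\operatorname{def}(c)$, with fixed probability, under every objective $c$.

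**Theorem 4.1** *There is a random vector $y$, with support $Y\ni x^0$ and mean $\bar y$, for which the following hold.*

1. *Each feasible $x$ satisfies $wx\le wx^0+z_r\,x[R]$. The vector $x^0+r_1$ is feasible.*
2. *Each $x\in Y$ is feasible and has $x[R]=0$ and $wx=wx^0$.*
3. *For each $c\in\mathbb R^L$, with probability at least $\eta$,*
$$\max_{x\in Y}cx-cy\ \ge\ \eta\operatorname{def}(c).$$
4. *For each integer vector $\pi$ that is not constant on $Y$, there is a vector $a$ with $\bar y\pm a\in\operatorname{conv}Y$ and $\pi a\ge\eta$.*

**Proof.** To see (1), we first show that (4.2) implies

$$x_1+x_2+x_3+x_5+x_7+x[U]+x[S]\le3, \tag{4.3}$$

$$x_1+x_2+\dots+x_7+x[V]+x[S]\le4. \tag{4.4}$$

The inequality $x_1+x_2+x_3\le1+x_1x_2+x_1x_3$ is an equation when $x_1=1$, and follows from the last constraint of (4.2) when $x_1=0$. Adding the first and third constraints of (4.2) gives (4.3).

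Next, add the last constraint of (4.2) to

$$x_1+x_2+x_5\le2,\qquad x_1+x_3\le1+2x_1x_3,\qquad x_4+x_5\le1+2x_4x_5.$$

The first of these follows from the first constraint of (4.2), and the others hold for all 0/1 vectors. Halving the sum and rounding down gives

$$x_1+\dots+x_5\le2+x_1x_3+x_4x_5.$$

Adding the second and third constraints of (4.2) gives (4.4).

Now take $z_v$ times (3.2) for each unknown, $z_u$ times (4.1) for each equation of the first form, and $z_u$ times (4.3) plus $z_v$ times (4.4) for each equation of the second form. Add all of these. The linear terms sum to $wx$. Since $z$ solves the system, the terms for assigned ports cancel, and the terms for closed ports vanish. The left side is therefore $wx-z_rx[R]$. Each inequality used is tight at $x^0$, so the right side is $wx^0$.

The vector $x^0$ is feasible, and adding $r_1$ fills only the port $R$, which occurs in no constraint. This proves (1).

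To construct $y$ we define certain vectors, called *moves*, that can be added to $x^0$. Each unknown $z_v$ has the two moves $v_1-v_0$ and $v_2-v_0$. For a port $U$ of its triangle, let $\tau_U=U-v_0$. Adding $\tau_U$ to $x^0$ fills $U$ and no other port, and $w\tau_U=z_v$.

An equation $z_u=z_v$ has the two moves $\tau_U-\ell$ and $\tau_V-\ell$. An equation $z_u+z_v=z_s$ has the eight moves in the table.

| Move | Indices $i$ with $x_i=1$ after the move | Full port |
|---|---|---|
| $d_1=\ell_2-\ell_1$ | 2, 5, 6, 7 | none |
| $d_2=\ell_3-\ell_1$ | 3, 5, 6, 7 | none |
| $d_3=\ell_2-\ell_5$ | 1, 2, 6, 7 | none |
| $d_4=\ell_3-\ell_7$ | 1, 3, 5, 6 | none |
| $d_5=\ell_4-\ell_6$ | 1, 4, 5, 7 | none |
| $d_6=\tau_U+\ell_4-\ell_5$ | 1, 4, 6, 7 | $U$ |
| $d_7=\tau_V-\ell_6$ | 1, 5, 7 | $V$ |
| $d_8=\tau_S-\ell_7$ | 1, 5, 6 | $S$ |

Each row satisfies (4.2), and every move $d$ has $wd=0$. Moreover,

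$$\tau_U+\tau_V-\tau_S=d_1-d_2-d_3+d_4-d_5+d_6+d_7-d_8.$$

For an equation of the first form, $\tau_U-\tau_V$ is the difference of its two moves. For each port $U$ of the triangle of $z_v$, the vector $\tau_U-v_1$ is a combination of the two moves of $z_v$ with coefficients in $\{0,\pm1\}$. Since each unknown has at most three occurrences, these identities give

$$\operatorname{def}(c)\le3\sum_d|cd|, \tag{4.5}$$

where the sum is over all moves.

Say that a move of an unknown *involves* that unknown, and that a move of an equation involves all its unknowns. If no two moves in a set involve a common unknown, then adding all of them to $x^0$ gives a feasible vector. Indeed, if a move of some equation is used, no other move in the set changes its lines or its triangles. If no move of that equation is used, its own lines are unchanged and none of its ports is full. The closed ports and $R$ are never full.

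An unknown is involved in at most $2+3\cdot8=26$ moves. So each move shares an unknown with at most 75 others, and we can partition the moves into 76 classes, some possibly empty, within which no unknown is shared. Choose a class uniformly at random, and add each of its moves to $x^0$ independently with probability $1/2$. Let $y$ be the result. Then (2) holds.

To see (3), note that by (4.5) some class has $\sum|cd|\ge\operatorname{def}(c)/228$. Given that this class is chosen, $\max_{x\in Y}cx-cy$ is at least $\sum|cd|\,\zeta_d$, where the $\zeta_d$ are independent fair bits recording which choices were unfavorable to $c$. This sum is symmetric about its mean, so it is at least $\operatorname{def}(c)/456$ with probability at least $1/2$. The overall probability is at least $1/152$.

To see (4), take a move $d$ with $\pi d\ne0$, so that $|\pi d|\ge1$. Always including $d$ when its class is chosen, or always omitting it, changes the mean of $y$ by $\pm d/152$. Take $a=\pm d/152$ with the appropriate sign. □

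Closing $R$ and applying Lemma 3.2 produces a series-parallel instance, which we call the *closed instance* of the system.

**Corollary 4.2** *In the closed instance, $\bar y\in Q$, but $\bar y+\epsilon r_1\notin Q$ for each $\epsilon>0$. Further, each $c\in\mathbb R^L$ satisfies*

$$\max_{x\in Q}cx\ \ge\ c\bar y+\eta^2\operatorname{def}(c). \tag{4.6}$$

**Proof.** By (1) and (2) of Theorem 4.1, $Y\subseteq Q$, and the inequality $wx\le wx^0$ is valid for $Q$ and tight at $\bar y$. Also, $w(r_1)>0$. Taking expectations in (3) gives (4.6). □

In particular, the facets of these matching polytopes can have any prescribed ratios among their coefficients.

**Corollary 4.3** *For any positive integers $a_1,\dots,a_j$, there is a series-parallel instance with $O(\sum_i\log(2a_i))$ lines and a facet of its matching polytope whose coefficients on $j$ specified lines are a positive multiple of $(a_1,\dots,a_j)$.*

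**Proof.** Starting from a root of value 1, compute each $a_i$ by doublings and additions of 1. Replace each frequently used unknown by a chain of equal copies. This gives an additive system of the required size whose solutions are determined by the root.

The polytope $Q$ of the closed instance is full-dimensional. By Corollary 4.2, some facet inequality $cx\le\delta$ is tight at $\bar y$ and has $c(r_1)>0$. By (4.6), $\operatorname{def}(c)=0$. □

## 5 The Chvátal Rank

For a quadratic bound we need a system of size $O(m)$ whose integer assignments have defect $\Omega(m)$ over an exponentially long range of root values.

Let $m$ be even, and let $b\in\{0,1\}^m$ have $b_i=0$ for all odd $i$. Consider the system with root $q_0$ consisting of $p_0=q_0$ and

$$q_i=q_{i-1},\qquad p_{i-1}+b_iq_i=s_i,\qquad p_i+p_i=s_i\qquad(i=1,\dots,m). \tag{5.1}$$

When $b_i=0$, the middle equation is $p_{i-1}=s_i$. This is an additive system with $3m+2$ unknowns, and setting $q_0=1$ determines a positive solution. Lemma 5.1 plays the part that simultaneous Diophantine approximation plays in [22].

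**Lemma 5.1** *There is a choice of $b$ such that every integer assignment with $1\le q_0\le2^{m/8}$ has defect at least 1, and has defect greater than $m/64$ if also $q_0\ge m$.*

**Proof.** Given an integer assignment, let $\theta_0=p_0-q_0$ and, for $i\ge1$, let

$$\sigma_i=q_i-q_{i-1},\qquad \theta_i=2p_i-p_{i-1}-b_iq_i.$$

The sum of the absolute values of these $2m+1$ integers is at most the defect. By induction,

$$2^mp_m=q_0+\theta_0+\sum_{i=1}^m2^{i-1}(b_iq_i+\theta_i). \tag{5.2}$$

If the defect is zero, then $2^mp_m=q_0(1+\sum_i2^{i-1}b_i)$. The second factor is odd because $b_1=0$, so $2^m$ divides $q_0$. This proves the first assertion for every $b$.

Call $b$ *bad* if it admits an integer assignment with $m\le q_0\le2^{m/8}$ and defect at most $m/64$. Fix the values of $q_0,\sigma,\theta$ in such an assignment. They determine all the $q_i$, and $3q_0/4\le q_i\le5q_0/4$.

Among the numbers $2^{i-1}q_i$ with $i$ even, each exceeds the sum of its predecessors, and their total is less than $2^mq_0$. Hence different vectors $b$ give different sums $\sum_i2^{i-1}b_iq_i$, all in $[0,2^mq_0)$. Equation (5.2) fixes this sum modulo $2^m$. So at most $q_0\le2^{m/8}$ vectors $b$ are consistent with the fixed values.

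There are at most $2^{m/8}$ choices of $q_0$. Since $\sum_{j\in\mathbb Z}64^{-|j|}=65/63$, the number of choices of $(\sigma,\theta)$ is at most

$$64^{m/64}(65/63)^{2m+1}\le2^{0.24m}.$$

Thus at most $2^{0.49m}$ of the $2^{m/2}$ possible vectors $b$ are bad. □

Fix such a vector $b$ and consider the closed instance of (5.1). Let

$$D=2^{m/8},\qquad W=\eta^2m/64,\qquad x_\epsilon=\bar y+\epsilon r_1,$$

and let $\omega(c)=\max_{x\in Q}cx-c\bar y\ge0$. By (4.6) and Lemma 5.1, each integer vector $c$ satisfies

$$\omega(c)\ge\eta^2\ \text{ if }1\le c(r_1)\le D,\qquad\quad \omega(c)\ge W\ \text{ if }m\le c(r_1)\le D. \tag{5.3}$$

The next lemma follows the method of Rothvoß and Sanità [22]. It shows that one closure makes little progress along the ray of points $x_\epsilon$.

**Lemma 5.2** *Suppose that $(W+1)/D\le\epsilon\le\eta^2/m$ and that a convex set $C$ contains $Q$ and $x_\epsilon$. Then the Chvátal closure of $C$ contains $x_{\epsilon'}$, where $\epsilon'=\epsilon W/(W+1)$.*

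**Proof.** Let $cx\le\delta$ be valid for $C$, with $c$ an integer vector, and let $q=c(r_1)$. If $\epsilon q\ge W+1$, then

$$cx_{\epsilon'}=cx_\epsilon-\frac{\epsilon q}{W+1}\le\delta-1<\lfloor\delta\rfloor.$$

Otherwise $q<D$ and $\epsilon'q<W$. We claim that $\epsilon'q\le\omega(c)$. This is clear if $q\le0$. If $1\le q<m$, then $\epsilon'q\le\eta^2$ and the first part of (5.3) applies. If $q\ge m$, the second part applies. Hence

$$cx_{\epsilon'}\le c\bar y+\omega(c)=\max_{x\in Q}cx\le\lfloor\delta\rfloor,$$

since the maximum is an integer no greater than $\delta$. □

**Theorem 5.3** *There is a constant $\gamma>0$ such that, for each sufficiently large $n$, there is a series-parallel instance with $n$ lines for which every $2^{n/512}$-relaxation has Chvátal rank at least $\gamma n^2$. Each component of its graph has at most five edges.*

**Proof.** Let $m$ be the largest even integer with $30m+20\le n$, so that $m\ge n/32$ for large $n$. The closed instance above has at most $30m+20$ lines. We may pad it with lines made of isolated edges, so by Lemma 3.1 it is enough to consider a $2^{m/16}$-relaxation $P$ of the closed instance.

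Let $\epsilon_0=\eta^22^{-m/16}$. Then $x_{\epsilon_0}\in P$. Indeed, let $cx\le\delta$ be a defining inequality of $P$. Either $c(r_1)\le0$, or $1\le c(r_1)\le2^{m/16}$, in which case $\epsilon_0c(r_1)\le\eta^2\le\omega(c)$. In both cases $cx_{\epsilon_0}\le\max_{x\in Q}cx\le\delta$.

Let $\epsilon_t=\epsilon_0(1+1/W)^{-t}$. For large $m$ and $0\le t\le Wm/32$,

$$\frac{\eta^2}{m}\ \ge\ \epsilon_t\ \ge\ \eta^22^{-m/16}e^{-m/32}\ \ge\ \eta^22^{-0.11m}\ \ge\ \frac{W+1}{D}.$$

By Lemma 5.2 and induction, the $t$th Chvátal closure of $P$ contains $x_{\epsilon_t}$ for all these $t$. By Corollary 4.2, that point is not in $Q$. The rank of $P$ therefore exceeds $Wm/32=\eta^2m^2/2048$. □

## 6 Certificates and Stronger Cuts

We now combine the simulation theorem with the necklace. Fix $\Delta\ge2$ and let $j$ be the least integer with $2^j\ge2\Delta$. Consider the additive system with root $z_0$ and equations

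$$z_{i-1}+z_{i-1}=z_i\qquad(i=1,\dots,j), \tag{6.1}$$

together with its solution $z_i=2^i$. The construction of Section 4 gives at most $10(j+1)\le40\log_2\Delta$ lines, with integer weights at most $2^j<4\Delta$.

Every assignment of values to the unknowns satisfies

$$z_0=2^{-j}z_j+\sum_{i=1}^j2^{-i}(2z_{i-1}-z_i).$$

So if the entries of $c$ have absolute value at most $\Delta$, then $c(r_1)\le\frac12+\frac12\operatorname{def}(c)$. In particular,

$$\operatorname{def}(c)\ge c(r_1)\quad\text{whenever } c(r_1)\ge1. \tag{6.2}$$

Take $2k$ disjoint copies of these lines and constraints, and impose a necklace constraint on their ports $R$. By Lemma 3.2 the result is a series-parallel instance. We regard the two copies whose ports form a bead as part of that bead, and we write $w$ for the combined weight vector. Let $w_0$ be the weight of $x^0$ in one copy. By (3.1) and part (1) of Theorem 4.1, every matching has weight at most

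$$\nu=2kw_0+k-1.$$

Define a random 0/1 vector $h=(h_1,\dots,h_k)$, independently on the different beads, as follows. Choose one of the two copies in bead $i$, each with probability $1/2$, and call it *active*. Give the active copy the value $x^0+r_1$, and give the other copy the random value $y$ of Theorem 4.1.

Each outcome has exactly one full port $R$ in each bead and satisfies

$$wh=\nu+1. \tag{6.3}$$

Deleting the line $r_1$ from any one active copy leaves a matching. In particular, $\nu$ is the optimum.

Although no outcome is a matching, Lemma 6.1 shows that each $\Delta$-inequality holds for nearly all of them.

**Lemma 6.1** *Let $cx\le\delta$ be a $\Delta$-inequality that is violated by some outcome of $h$. Then there are a number $g>0$ and 0/1 random variables $\xi_1,\dots,\xi_k$ such that $\xi_i$ depends only on $h_i$, $\Pr[\xi_i=1]\ge\eta/2$, and*

$$\delta-ch\ \ge\ g\Big(\eta\sum_{i=1}^k\xi_i-1\Big). \tag{6.4}$$

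**Proof.** Write $ch_i$ for the contribution of bead $i$ to $ch$. Let $M_i$ be its largest possible value, and fix an outcome of $h_i$ that attains it. Let $g_i$ be the coefficient in $c$ of the line $r_1$ of the copy that is active in this outcome, and let $g=\min_ig_i$.

Combine the fixed outcomes, and delete the line $r_1$ from an active copy with $g_i=g$. The result is a matching, so $\delta\ge\sum_iM_i-g$. Hence

$$\delta-ch\ \ge\ \sum_{i=1}^k(M_i-ch_i)-g. \tag{6.5}$$

Since some outcome violates the inequality, $g>0$, and so $g\ge1$.

Consider the copy in bead $i$ that defines $g_i$. By (6.2), the restriction of $c$ to this copy has defect at least $g$. With probability $1/2$ this copy is not active in $h_i$ and takes the value $y$. In that event, replacing $y$ by any member of $Y$ gives another possible outcome of $h_i$. So, by part (3) of Theorem 4.1, $M_i-ch_i\ge\eta g$ with conditional probability at least $\eta$.

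Let $\xi_i$ indicate the event $M_i-ch_i\ge\eta g$. Then (6.4) follows from (6.5). □

Part (2) of the next theorem extends the cube argument of Proposition 3.3 to the distribution of $h$.

**Theorem 6.2** *There are constants $\gamma>0$ and $n_0$ with the following property. For each $\Delta\ge2$ and each $n\ge n_0\log_2\Delta$, there are a series-parallel instance with $n$ lines and a non-negative integer weight vector $w$, with entries less than $4\Delta$, such that:*

1. *every certificate for $w$ made of $\Delta$-inequalities has at least $2^{\gamma n/\log_2\Delta}$ members;*
2. *every $\Delta$-relaxation has split rank at least $\gamma n/\log_2\Delta$; and*
3. *every $\Delta$-relaxation has Lasserre rank at least $\gamma n/\log_2\Delta$.*

**Proof.** Take $k=\lfloor n/(80\log_2\Delta)\rfloor$, and choose $n_0$ so that $k\ge8/\eta^2$. The necklace instance has at most $n$ lines. By Lemma 3.1, it is enough to prove bounds $2^{\Omega(k)}$ and $\Omega(k)$ for it, with absolute constants. For an inequality as in Lemma 6.1, write $X=\sum_i\xi_i$.

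To see (1), note that by (6.4) an outcome violates the inequality only if $X<1/\eta$. The $\xi_i$ are independent, so

$$\Pr[ch>\delta]\le2^{1/\eta}\,\mathbb E\,2^{-X}\le2^{1/\eta}(1-\eta/4)^k.$$

By (6.3), every outcome violates some member of a certificate. A certificate therefore has at least $2^{-1/\eta}e^{\eta k/4}\ge2^{\eta k/8}$ members.

To see (2), let $C_t$ be the convex hull of the conditional means of $h$ obtained by fixing the outcomes on at most $t$ beads. If $t\le k/2$, each such conditioning leaves $X$ with mean at least $\eta k/4\ge1/\eta$. By (6.4), $C_t$ then satisfies every $\Delta$-inequality that some outcome violates. It satisfies the other $\Delta$-inequalities by convexity. So $C_t$ lies in every $\Delta$-relaxation.

Let $K=2/\eta$. We show that $C_t$ is contained in the split closure of $C_{t+K}$. Let $A_i$ be the support of $h_i$. Listing the two copies in the bead separately, the mean of $h_i$ is

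$$\bar h_i=\tfrac12(x^0+r_1,\ \bar y)+\tfrac12(\bar y,\ x^0+r_1). \tag{6.6}$$

If an integer vector $\pi$ is not constant on $A_i$, there is a vector $a_i$, supported on bead $i$, with

$$\bar h_i\pm a_i\in\operatorname{conv}A_i\qquad\text{and}\qquad\pi a_i\ge\eta/2. \tag{6.7}$$

Indeed, if $\pi$ is not constant on $Y$ in one of the two copies, take half the vector given by part (4) of Theorem 4.1. Otherwise $\pi$ takes distinct integer values at the two points averaged in (6.6), and we take half their difference.

Now let $\mu$ be a conditional mean with at most $t$ beads fixed, and suppose that $\pi_0<\pi\mu<\pi_0+1$ for some integer $\pi_0$. Let $J$ be the set of unfixed beads $i$ for which $\pi$ is not constant on $A_i$.

*Case 1.* If $|J|\le K$, condition further on the outcomes in $J$. This expresses $\mu$ as an average of points of $C_{t+K}$ at which $\pi$ is an integer.

*Case 2.* If $|J|>K$, let $a$ be the sum of the vectors $a_i$ over some $K$ members of $J$. By (6.7), the points $\mu\pm a$ lie in $C_{t+K}$ and $\pi a\ge1$. So $\mu$ is the midpoint of two points of $C_{t+K}$, one on each side of the split.

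Thus $\mu$ lies in the split closure of $C_{t+K}$, and by convexity so does all of $C_t$. By induction, $\mathbb Eh\in C_0$ survives $\lfloor k/(2K)\rfloor$ split closures of every $\Delta$-relaxation. By (6.3) it is not in $Q$. This proves (2).

To see (3), define $\Lambda(f)=\mathbb E f(h)$. Since $\mathbb Eh\notin Q$, it is enough to verify (2.2) for every $\Delta$-inequality and every $f$ of degree at most $t$, where $t\le\eta k/16$. This is clear for an inequality that no outcome violates. For the others, by (6.4), it is enough to show that

$$\mathbb E[f^2X]\ge\mathbb E[f^2]/\eta. \tag{6.8}$$

Write $\|f\|^2=\mathbb E[f^2]$, and let $\Pi_i$ be the operator that averages over $h_i$. The $\Pi_i$ are commuting orthogonal projections. So $f$ has the usual orthogonal decomposition into the functions

$$f_I=\prod_{i\in I}(1-\Pi_i)\prod_{i\notin I}\Pi_i\,f\qquad(I\subseteq\{1,\dots,k\}).$$

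Each monomial of $f$ involves at most $t$ beads, so $f_I=0$ when $|I|>t$. Hence

$$\sum_i\|f-\Pi_if\|^2=\sum_I|I|\,\|f_I\|^2\le t\|f\|^2,\qquad \sum_i\|\Pi_if\|^2\ge(k-t)\|f\|^2.$$

Since $\xi_i$ and $\Pi_if$ are independent,

$$\frac\eta2\|\Pi_if\|^2\le\|\xi_i\Pi_if\|^2\le2\|\xi_if\|^2+2\|f-\Pi_if\|^2.$$

Summing over $i$ gives

$$\mathbb E[f^2X]=\sum_i\|\xi_if\|^2\ \ge\ \Big(\frac{\eta k}{4}-2t\Big)\|f\|^2\ \ge\ \frac{\eta k}{8}\|f\|^2.$$

As $k\ge8/\eta^2$, this proves (6.8). □

Combining Theorems 5.3 and 6.2, we obtain the following answer to the question of [2].

**Corollary 6.3** *For each sufficiently large $n$, there is a series-parallel instance with $n$ lines for which every 2-lattice relaxation has Chvátal rank $\Omega(n^2)$, split rank $\Omega(n)$ and Lasserre rank $\Omega(n)$. There is also a weight vector with entries in $\{0,1,2,4\}$ for which every certificate made of inequalities of 2-lattice relaxations has $2^{\Omega(n)}$ members.*

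**Proof.** Take the disjoint union of the instance of Theorem 5.3 with $\lfloor n/2\rfloor$ lines and the instance of Theorem 6.2 with $\lceil n/2\rceil$ lines and $\Delta=2$. In the latter $j=2$, so the non-zero weights are 1, 2 and 4. Every 2-lattice relaxation is a 2-relaxation, and Lemma 3.1 carries the bounds over to the union. □
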